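# Silver Stepsizes Can Diverge When Smoothness Is Assumed Only on the Hard Constraint Set

Claude

*Autonomous unpublished manuscript*

***Abstract*— The gradient projection method of Combettes and Bondon requires its convex objective to be smooth only on the set defined by the hard constraints. For objectives that are smooth on the whole space, the silver stepsizes improve the error of this method from $O(1/n)$ to $O(n^{-p})$, where $p=\log_2(1+\sqrt2)$. We show that this guarantee does not carry over. We construct in $\ell^2$ a convex objective that grows exponentially along the silver iterates, although its gradient is 1-cocoercive on an open convex set containing these iterates and a minimizer. Such an example also exists when the stepsizes are multiplied by a fixed factor slightly below 1. We also find a sharp substitute for the inequality on which the global theory rests. It leads to different, horizon-dependent stepsizes that attain the rate $n^{-p}$, up to a power of $\log^* n$, under smoothness on the hard set alone.**

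***Index Terms*— Cocoercive operator, convex feasibility problem, gradient projection, hard constraint, Hilbert space, silver stepsizes.**

## I. Problem Statement

Let $\mathcal H$ be a real Hilbert space with scalar product $\langle\cdot\mid\cdot\rangle$ and norm $\|\cdot\|$. The projector onto a nonempty closed convex set $S$ is written $P_S$, and the normal cone to $S$ at $x$ is written $N_S(x)$. An operator $F$ is $(1/\beta)$-cocoercive on $S$ if $\beta\langle x-y\mid Fx-Fy\rangle\ge\|Fx-Fy\|^2$ for all $x,y\in S$. For $\beta=1$, this means that $2F-\mathrm{Id}$ is nonexpansive on $S$. We put
$$\rho=1+\sqrt2,\qquad \sigma=1/\rho,\qquad p=\log_2\rho\approx1.2716 .$$

In [3], Combettes and Bondon handle conflicting convex constraints by minimizing a lower semicontinuous convex penalty $\Phi$ for the soft ones over the set $S$ defined by the hard ones. Let $\alpha^\star$ be the optimal value and $G$ the solution set, assumed nonempty. The basic iteration is
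$$x_0\in S,\qquad(\forall n\in\mathbb N)\quad x_{n+1}=P_S\big(x_n-\gamma_n\nabla\Phi(x_n)\big).\tag{1}$$
A particular feature of [3, Props. 5 and 7] is that every regularity condition on $\nabla\Phi$ is imposed on $S$ only. This is natural, since (1) never evaluates a gradient elsewhere. Those results use a constant stepsize, and we ask how far they can be improved by varying it. Earlier work falls into two settings.

- **Setting 1 (smoothness on $\mathcal H$):** If $\nabla\Phi$ is $\beta$-lipschitzian everywhere, occasional long steps speed up gradient descent [1], [6]. The silver schedule of Altschuler and Parrilo [1] is $\gamma_n=h_n/\beta$, where
$$h_n=1+\rho^{\operatorname{ord}(n+1)-1},\qquad (h_n)_{n\ge0}=(\sqrt2,\,2,\,\sqrt2,\,2+\sqrt2,\,\ldots),\tag{2}$$
and $\operatorname{ord}(k)$ is the exponent of 2 in $k$. Bok and Altschuler [2] proved that, in (1), it gives $\Phi(x_n)-\alpha^\star=O(\beta\,d(x_0,G)^2n^{-p})$ for $n=2^k-1$.
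- **Setting 2 (smoothness on a convex subset):** The theory of short steps survives localization [3], [11]. On an open convex set, a $\beta$-lipschitzian gradient of a convex function is still $(1/\beta)$-cocoercive [10]. However, Drori [4] showed that such a function need not extend to the whole space with the same constant.

Drori's example shows that the proofs of Setting 1 do not apply in Setting 2. It does not say whether their conclusions remain true. Our main result is that, for the silver schedule, convergence itself fails. The objective can grow exponentially at all iterations, even though the projector in (1) is never active. This differs from the temporary overshoots known in Setting 1 [8], which are compatible with the guarantee at $n=2^k-1$. We also show that acceleration remains possible in Setting 2 with another schedule.

Section II states the negative results and Section III the positive ones. Section IV builds the divergent instance, and Section V lists what remains open. Appendix A contains the proofs.

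## II. Mathematical Analysis

### A. A Sharp Local Inequality

Write $D(x,y)=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y)\mid x-y\rangle$. Setting 1 is governed by the inequality [12]
$$D(x,y)\ge\frac1{2\beta}\|\nabla\Phi(x)-\nabla\Phi(y)\|^2 .\tag{3}$$
In Setting 2, some weight must be placed on $D(y,x)$ as well.

*Proposition 1:* Let $\tau\in\,]0,1[$ and $\Lambda(\tau)=(1-\tau)/\ln(1/\tau)$.

i) If $\nabla\Phi$ is $(1/\beta)$-cocoercive on $S$, then, for all $x,y\in S$,
$$D(x,y)+\tau D(y,x)\ge\frac{\Lambda(\tau)}{\beta}\|\nabla\Phi(x)-\nabla\Phi(y)\|^2 .\tag{4}$$

ii) The constant $\Lambda(\tau)$ cannot be increased, even for $C^\infty$ functions on rectangles of $\mathbb R^2$.

As in [4], the proof follows the gradient along the segment $[x,y]$. Since $\Lambda(\tau)\to0$ as $\tau\to0$, item ii) strengthens the example of [4]: no universal multiple of $\beta$ makes (3) valid in Setting 2.

### B. Divergence of the Silver Schedule

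*Proposition 2:* There exist $\omega_0\in\,]0,1[$, $Q>1$, and $c_0>0$ with the following property. For every $\omega\in[\omega_0,1]$, there are a lower semicontinuous convex function $\Phi:\ell^2\to[0,+\infty]$, a closed convex set $S$, and a point $x_0\in S\setminus\{0\}$ such that the following hold.

i) $0\in S$, $\Phi(0)=0$, and $\nabla\Phi$ exists and is 1-cocoercive on an open convex set containing $S$.

ii) For $\gamma_n=\omega h_n$, the sequence (1) satisfies $\|x_n\|\to+\infty$ and
$$(\forall n\in\mathbb N)\quad x_{n+1}=x_n-\gamma_n\nabla\Phi(x_n),\qquad \Phi(x_n)-\alpha^\star\ge c_0\,Q^n\|x_0\|^2 .\tag{5}$$

iii) For every $N$, the first $N$ iterations and their objective values are reproduced by an instance satisfying i), in dimension at most $3N/4+4$, whose hard set is a polytope.

This instance fits the model of [3], with the soft constraint $\Phi\le0$ and the hard constraint $d(\cdot,S)\le0$. Adding 1 to $\Phi$ makes it inconsistent without changing the iterates. It satisfies the hypotheses of [3, Prop. 7], so the stepsizes allowed there converge weakly on it.

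## III. Solution Methods

In this section, $\nabla\Phi$ is only assumed to exist and be $\beta$-lipschitzian on $S$. We may then assume that it is $(1/\beta)$-cocoercive on $S$. To see this, take $x,y\in S$ and a finite subset $F\subset S$ containing them. The result of [10] quoted above applies on the relative interior of the convex hull of $F$. By continuity, the cocoercivity inequality holds at $x,y$ for the component of $\nabla\Phi$ in $\operatorname{span}(F-F)$. Taking the supremum over $F$ gives it for the component in $\overline{\operatorname{span}}(S-S)$. Only this component affects (1), so we work in the closed affine hull of $S$.

### A. Lists of Stepsizes

Normalize $\beta=1$, and let $T>0$ and $\theta\in\,]0,1]$. A finite list of stepsizes has *type* $(T,\theta)$ if, whenever (1) with these stepsizes leads from $x\in S$ to $y$, there is $\xi\in\nabla\Phi(y)+N_S(y)$ such that
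$$(\forall z\in S)\quad 2T\big(\Phi(y)-\Phi(z)\big)+\theta T^2\|\xi\|^2+\|y-z\|^2\le\|x-z\|^2 .\tag{6}$$

Joining two lists by one step, and propagating an inequality of this kind, is the method of [1], [2], [7], and [13]. The next version uses convexity alone and tolerates $\theta<1$.

*Proposition 3:* If the list $\mathbf s$ has type $(T,\theta)$, then the list $(\mathbf s,\ \theta\sigma T,\ \mathbf s)$ has type $\big((2+\theta\sigma)T,\ \theta^2\big)$.

The defect $1-\theta$ roughly doubles at each joining, so the initial list must have a very small one. By (4), very few steps are needed for this. Define
$$s_0=1/2,\qquad s_{i+1}=\exp(-1/s_i).\tag{7}$$

*Proposition 4:* For every $m\ge1$, the list $(s_{m-1},\ldots,s_0)$ has type $(s_0+\cdots+s_{m-1},\ 1-2s_m)$.

### B. Rates of Convergence

Let $\lambda(n)$ be the least $m\ge1$ such that $s_m\le1/(4n)$. Then $\lambda(n)$ has the order of the iterated logarithm $\log^*n$. In particular, $\lambda(n)\le3$ for $n\le10^{700}$.

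*Proposition 5:* For every $n\ge1$, there are positive stepsizes $\gamma_0,\ldots,\gamma_{n-1}$, depending only on $n$ and $\beta$, such that (1) satisfies
$$\Phi(x_n)-\alpha^\star\le5\beta\,d(x_0,G)^2\left(\frac{\lambda(n)+1}{n+1}\right)^{p}\tag{8}$$
whenever $\Phi$ is convex, $\nabla\Phi$ is $\beta$-lipschitzian on $S$, and $G\neq\varnothing$.

Suppose that $\nabla\Phi$ is also $\eta$-strongly monotone on $S$, as in [3, Prop. 5]. Then $\Phi-\alpha^\star\ge\eta\,d(\cdot,G)^2/2$ on $S$. Since $1/p<0.787$, repeating the list of Proposition 5 halves the distance to the solution every $O((\beta/\eta)^{0.787})$ iterations. The rate in [3, Prop. 5] gives $O((\beta/\eta)^2)$ for this count, and the best constant stepsize gives $O(\beta/\eta)$.

## IV. Example: The Divergent Instance

We first build a globally smooth function whose trajectory passes, every four steps, from one direction to an orthogonal one. Its ingredients are the quadratic and Huber functions, which are the usual extremal cases for gradient descent [5]. Objectives whose gradient is a projector, with new coordinates entering at long steps, are also used for lower bounds in Setting 1 [9].

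We then alter this function near certain vertices of the convex hull of the trajectory. The alteration preserves smoothness and convexity on a neighborhood of the hull, and it gains a fixed factor every four steps.

Let $\varepsilon>0$ be small, $\omega\in[1-\varepsilon^3,1]$, and $\gamma_n=\omega h_n$. The constants in $O(\cdot)$, and those denoted by $c>0$, are absolute.

### A. A Four-Step Cell

Take a basis $(a,b_0,b_1,b_2)$ of $\mathbb R^4$ with the positive definite Gram matrix
$$\begin{pmatrix}2&0&0&0\\0&13&-1&2\\0&-1&13&-3\\0&2&-3&13\end{pmatrix}.$$
Let $B$, $\Pi_0$, and $\Pi_2$ be the orthogonal projectors onto $a^\perp$, $\mathbb R(b_0-b_1)$, and $\mathbb R(b_1-b_2)$. Put
$$u=a+b_0,\qquad w=\frac{b_0+b_1}{\sqrt{24}},\qquad \bar a=\frac{a}{1+\gamma_0+\gamma_1+\gamma_2},$$
so that $\|w\|=1$, and define
$$\begin{aligned}
g_0&=\bar a+Bu-\tfrac{\gamma_0}{1+\gamma_0}\Pi_0u,&\qquad y_1&=u-\gamma_0g_0,\\
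g_1&=\bar a+By_1,& y_2&=y_1-\gamma_1g_1,\\
g_2&=\bar a+By_2-\tfrac{\gamma_2}{1+\gamma_2}\Pi_2y_2,& y_3&=y_2-\gamma_2g_2,\\
g_3&=y_3,& v&=-\rho^2y_3 .
\end{aligned}\tag{9}$$
Set $\nu_0=u-g_0$, $\nu_1=y_1-g_1$, and $\nu_2=y_2-g_2$.

By (9), each $g_i$ has component $\bar a$ along $a$. Moreover, $\Pi_0g_0=\Pi_0g_1$, $\Pi_2g_2=\Pi_2g_3$, and $g_0-g_1\in\operatorname{span}\{b_0,b_1\}$. Hence, for every $\omega$,
$$\nu_0\perp w,\qquad \nu_1\in\mathbb Ra,\qquad g_0-g_1\in\mathbb Rw,\qquad \nu_2\perp g_2-g_3 .\tag{10}$$
For $\omega=1$, (9) reads
$$\begin{aligned}
g_0&=\sigma^2a+(b_0+\sigma b_1)/\sqrt2,&\qquad y_1&=(5-3\sqrt2)a-\sigma b_1,\\
g_1&=\sigma^2a-\sigma b_1,& y_2&=\sigma(a+b_1),\\
g_2&=\sigma^2a+\sigma(b_1+\sigma b_2)/\sqrt2,& y_3&=\sigma^2(a-b_2),
\end{aligned}$$
and $v=b_2-a$. For general $\omega$, these vectors change by $O(\varepsilon^3)$.

Let $r$ be the vector whose scalar products with $a,b_0,b_1,b_2$ are $-2,1,-7,-2$, and put
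$$r_\perp=r-\langle w\mid r\rangle w,\qquad \varphi=r_\perp+\sigma\langle w\mid r\rangle w=r+\tfrac{2-\sqrt2}{4}(b_0+b_1).$$

Tables I and II give the scalar products we need at $\omega=1$, rounded to three decimals. The first three rows of Table I are positive multiples of $\nu_0,\nu_1,\nu_2$. Rounded values are used only in strict inequalities.

**Table I**

| | $g_0$ | $g_1$ | $g_2$ | $g_3$ | $u$ | $v$ |
|---|---|---|---|---|---|---|
| $2\sqrt2a+b_0-b_1$ | 6.770 | 6.770 | −2.523 | 0.113 | 19.657 | −0.657 |
| $a$ | 0.343 | 0.343 | 0.343 | 0.343 | 2 | −2 |
| $2a+b_1-b_2$ | 3.251 | −5.941 | 3.431 | 3.431 | 1 | −20 |
| $u$ | 9.243 | 0.757 | 0.293 | 0 | 15 | 0 |
| $v$ | 0.192 | 0.899 | 0.355 | −2.574 | 0 | 15 |

**Table II**

| | $u$ | $y_1$ | $y_2$ | $y_3$ | $v$ |
|---|---|---|---|---|---|
| $u$ | 15 | 1.929 | 0.414 | 0 | 0 |
| $v$ | 0 | −0.272 | −2.071 | −2.574 | 15 |
| $b_0+b_1$ | 12 | −4.971 | 4.971 | 0.172 | −1 |
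| $\varphi$ | 0.757 | 0.657 | −3 | 0.025 | −0.146 |

The cell will be entered at a point slightly shorter than $u$. Let $y_0$ be the orthogonal projection of $u+\sqrt2\varepsilon^2r$ onto $v^\perp$. At $\omega=1$ we have $\langle u\mid v\rangle=\langle r\mid v\rangle=0$ and $\langle r\mid u\rangle=-1$. Therefore
$$y_0=u+\sqrt2\varepsilon^2r+O(\varepsilon^3),\qquad q:=\frac{\|v\|}{\|y_0\|}=1+\frac{\sqrt2}{15}\varepsilon^2+O(\varepsilon^3).\tag{11}$$

Define $\varepsilon'>0$, a unit vector $w'$, and two affine functions by
$$\varepsilon'w'=\varepsilon w+\frac{y_0-u}{\gamma_0},\qquad l(y)=\langle w\mid y-u\rangle+\varepsilon,\qquad l'(y)=\langle w'\mid y-y_0\rangle+\varepsilon'.\tag{12}$$
Finally, for a small absolute constant $\delta>0$, let $K_0$ be the set of all $y\in\mathbb R^4$ such that
$$\begin{gathered}\langle\nu_1\mid y-g_1\rangle\le0,\qquad\langle\nu_2\mid y-g_2\rangle\le0,\\ \langle\nu_0+\zeta\mid y-g_0\rangle\le0\quad\text{for all }\zeta\perp w\text{ with }\|\zeta\|\le\delta .\end{gathered}\tag{13}$$

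### B. Chaining the Cells

Define the amplitudes
$$m_j=\sigma^2(\gamma_{4j+3}-1),\qquad A_0=1,\qquad A_{j+1}=q\,m_jA_j .$$
By (2), $m_j\ge(1-2\varepsilon^3)\rho^{\operatorname{ord}(j+1)-1}$. The sum $\sum_{i=1}^j(1-\operatorname{ord}(i))$ is the number of ones in the binary expansion of $j$, which is at most $\log_2(j+1)$. Hence, for small $\varepsilon$,
$$m_j\ge(1-2\varepsilon^3)\sigma,\qquad A_j\ge(1+\varepsilon^2/20)^j(j+1)^{-p}.\tag{14}$$

Let $(e_k)_{k\ge0}$ be the canonical basis of $\ell^2$. Since $y_0\perp v$, there is a linear isometry $J_j$ from $\mathbb R^4$ onto $\operatorname{span}\{e_{3j},\ldots,e_{3j+3}\}$ with $J_jy_0=\|y_0\|e_{3j}$ and $J_jv=\|v\|e_{3j+3}$. Put $L_j=A_jJ_j$ and $\pi_j=A_j^{-1}J_j^*$. Then $\pi_jL_j=\mathrm{Id}$, $\pi_iL_j=0$ for $|i-j|\ge2$, and
$$\pi_{j+1}L_jy=\frac{\langle y\mid v\rangle}{m_j\|v\|^2}\,y_0,\qquad \pi_jL_{j+1}y=\frac{m_j\langle y\mid y_0\rangle}{\|y_0\|^2}\,v .\tag{15}$$

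The trajectory will be
$$x_{4j+i}=L_jy_i\qquad(j\in\mathbb N,\ 0\le i\le3).\tag{16}$$
Let $C$ be the convex hull of these points and 0, and let $S=\overline C$. Let $U$ be the sum of $C$ and the open ball of radius $\varepsilon^3\inf_jA_j$ centered at 0. By (14), $U$ is an open convex set containing $S$.

With $t_+=\max\{t,0\}$, define
$$K=\bigcap_{j\ge0}\pi_j^{-1}(K_0),\qquad f=\tfrac12\|\cdot\|^2-\tfrac12d(\cdot,K)^2,$$
$$\Phi(x)=f(x)+\frac12\sum_{j\ge0}A_j^2\Big(l'(\pi_jx)_+^2-l(\pi_jx)_+^2\Big)\qquad(x\in\overline U),\tag{17}$$
and $\Phi=+\infty$ outside $\overline U$. Note that $\nabla f=P_K$. Since $A_j\to+\infty$ and $l(0),l'(0)<0$, only finitely many terms of the series are nonzero on any bounded set.

## V. Concluding Remarks

Under the hypotheses of [3], long steps can improve the rate almost to $n^{-p}$, but the schedule that gives this rate for globally smooth objectives may diverge exponentially. Because the projector is inactive in Proposition 2, the example also concerns unconstrained gradient descent. A smoothness constant that is valid on a convex neighborhood of the whole trajectory and of a minimizer does not justify the silver stepsizes.

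The constants $Q$ and $\omega_0$ come from a perturbation argument and are close to 1. We do not know whether the silver schedule multiplied by a small absolute constant is safe in Setting 2. Proposition 1 ii) shows that this cannot be deduced from a global extension of the objective with a comparable constant. We also do not know whether divergence can occur in a fixed finite dimension, or whether $\lambda(n)$ can be removed from (8).

## Appendix A: Proofs

*Proof of Proposition 1:* i) The curve $g(t)=\nabla\Phi(y+t(x-y))$ is lipschitzian on $[0,1]$, and is therefore the integral of its derivative. Cocoercivity gives $\|g'(t)\|^2\le\beta\langle g'(t)\mid x-y\rangle$ almost everywhere. Put $k(t)=1-t+\tau t$. Taylor's formula and the Cauchy–Schwarz inequality yield
$$D(x,y)+\tau D(y,x)=\int_0^1k\,\langle g'\mid x-y\rangle\ge\frac1\beta\int_0^1k\|g'\|^2\ge\frac{\|g(1)-g(0)\|^2}{\beta\int_0^11/k}.$$
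It remains to note that $\int_0^11/k=1/\Lambda(\tau)$.

ii) Fix $\vartheta>1$. Near $[0,1]$, take functions $M$ and $R$ with $M'=1/k$ and $R''=1/k^2$, and set
$$\Phi(t,s)=\frac{s^2}{2\vartheta}+\varepsilon sM(t)+\vartheta^2\varepsilon^2R(t).$$
On $[0,1]\times\{0\}$, the Hessian has determinant $(\vartheta-1)\varepsilon^2/k^2>0$ and trace $1/\vartheta+\vartheta^2\varepsilon^2/k^2$. The trace is less than 1 for small $\varepsilon$. The eigenvalues thus lie in $]0,1[$ on a thin rectangle around this segment, and $\nabla\Phi$ is 1-cocoercive there.

For $y=(0,0)$ and $x=(1,0)$, the left side of (4) equals $\vartheta^2\varepsilon^2/\Lambda(\tau)$, while $\|\nabla\Phi(x)-\nabla\Phi(y)\|\ge\varepsilon/\Lambda(\tau)$. Any valid constant is therefore at most $\vartheta^2\Lambda(\tau)$. Let $\vartheta\downarrow1$. □

*Proof of Proposition 2:* We use the objects of Section IV, choosing first $\delta$ and then $\varepsilon$ small enough.

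*Step 1: The set $K$.* By (10) and the first three rows of Table I, the set $K_0$ has the following properties.

- a) It contains $g_0,\ldots,g_3$, the ball of radius $c$ centered at 0, and $g_0+tw$ for $|t|\le c$.
- b) $K_0+tv\subset K_0$ for all $t\ge0$.
- c) $ty_0\in0.9K_0$ for all $t\le0.15$.

In a), the constraints that hold with equality are covered by (10) and by the common $a$-component of the $g_i$. The others are strict in the table. Property b) follows from the last column. For c), the entries in column $u$ are positive, and the most restrictive row gives $0.15\cdot2<0.9\cdot0.343$.

Let $g=g_3$, or $g=g_k+O(\varepsilon)$ with $k\le2$. The fourth row of Table I and the exact relation $g_3\perp y_0$ give $\langle g\mid y_0\rangle\ge0$. The fifth row and (14) give
$$\frac{\langle g\mid v\rangle}{m_j\|v\|^2}\le\frac{0.9\rho}{15}+O(\varepsilon)<0.15 .$$
Hence, by (15), b), and c),
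$$(\forall i\ne j)\quad\pi_iL_jg\in0.9K_0 .\tag{A1}$$
In particular, $L_jg_k\in K$ for all $j$ and $k$. Since $y_k-g_k$ is normal to $K_0$ at $g_k$ for $k=1,2,3$, we obtain
$$P_Kx_{4j+k}=L_jg_k\qquad(k=1,2,3).\tag{A2}$$

*Step 2: The set $U$ near a vertex.* By (15) and the first two rows of Table II, for every $n\ne4j$,
$$\pi_jx_n\in Y:=\{y_1,y_2,y_3\}\cup[-1,0]\,y_0\cup[0,+\infty[\,v .$$
Every $x\in U$ can be written $x=\theta x_{4j}+(1-\theta)x'+e$. Here $\theta\in[0,1]$, $x'$ is a convex combination of 0 and the other points (16), and $\|\pi_ie\|\le\varepsilon^3$ for all $i$. Thus
$$\pi_jx=y_0-k+O(\varepsilon^3),\qquad k=(1-\theta)(y_0-\pi_jx').$$
The vector $k$ is a nonnegative combination of $y_0-y_1$, $y_0-y_2$, $y_0-y_3$, $y_0$, and $-v$, with total weight at least $1-\theta$. By the last two rows of Table II, both $w$ and $\varphi$ have scalar product at least $c$ with each of these five vectors. Consequently,
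$$\langle w\mid k\rangle\ge c\,(\|k\|+1-\theta),\qquad\langle\varphi\mid k\rangle\ge c\|k\|.\tag{A3}$$

From (11) and (12), $\varepsilon'=\varepsilon+\varepsilon^2\langle w\mid r\rangle+O(\varepsilon^3)$ and $w'=w+\varepsilon r_\perp+O(\varepsilon^2)$. Abbreviating $l=l(\pi_jx)$ and $l'=l'(\pi_jx)$, we get
$$\begin{aligned}l&=\varepsilon+\sqrt2\varepsilon^2\langle w\mid r\rangle-\langle w\mid k\rangle+O(\varepsilon^3),\\ l'&=\varepsilon+\varepsilon^2\langle w\mid r\rangle-\langle w'\mid k\rangle+O(\varepsilon^3).\end{aligned}$$
If $l\ge0$ or $l'\ge0$, then (A3) forces
$$\|k\|=O(\varepsilon),\qquad1-\theta=O(\varepsilon).\tag{A4}$$
Two weights of one convex combination cannot both exceed $1/2$. The open sets
$$U_j=\{x\in U\mid l(\pi_jx)>0\}$$
are therefore pairwise disjoint. For the same reason, they contain neither 0 nor any $x_n$ with $4\nmid n$.

We claim that
$$(\forall x\in U)\quad l'(\pi_jx)\ge0\ \Rightarrow\ x\in U_j .\tag{A5}$$
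Suppose instead that $l'\ge0\ge l$. Then (A4) holds, and $\|k\|\ge\langle w\mid k\rangle\ge\varepsilon/2$. Using $\sigma=\sqrt2-1$ and (A3), we find
$$0\ge l-\big(1+\sigma\varepsilon\langle w\mid r\rangle\big)l'=\varepsilon\langle\varphi\mid k\rangle+O(\varepsilon^3)\ge c\,\varepsilon^2/2+O(\varepsilon^3),$$
which is impossible for small $\varepsilon$.

*Step 3: The projector $P_K$ on $U_j$.* Take $x\in U_j$, written as in Step 2, and put $y=\pi_jx$. By (A4), $y=u+O(\varepsilon)$. Let $\nu(y)$ be the component of $y-g_0$ orthogonal to $w$. By (10),
$$\nu(y)=\nu_0+O(\varepsilon),\qquad y-\nu(y)=g_0+\langle w\mid y-u\rangle w .$$
Set $\bar x=x-L_j\nu(y)$. Then $\pi_j\bar x=y-\nu(y)\in K_0$ by a).

To treat the indices $i\ne j$, write
$$\bar x=L_j\big(\theta y_0-\nu(y)\big)+(1-\theta)x'+e,\qquad\theta y_0-\nu(y)=g_0+O(\varepsilon).$$
The point $\pi_ix'$ lies in the convex hull of $\{y_0\}\cup Y$. By a) and b), this hull is contained in an absolute multiple of $K_0$. Hence (A1) and (A4) give $\pi_i\bar x\in(0.9+O(\varepsilon))K_0\subset K_0$. Thus $\bar x\in K$.

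Moreover, $\nu(y)$ is one of the normals $\nu_0+\zeta$ in (13), and its constraint is active at $\pi_j\bar x$. It follows that
$$(\forall x\in U_j)\quad P_Kx=x-L_j\nu(\pi_jx).\tag{A6}$$

*Step 4: Cocoercivity.* On $U$, (17) gives the continuous gradient
$$\nabla\Phi(x)=P_Kx+\sum_{j\ge0}L_j\big(l'(\pi_jx)_+w'-l(\pi_jx)_+w\big).\tag{A7}$$
By (A5), (A6), and the disjointness of the sets $U_j$, there are three cases.

- Outside all the sets $U_j$, we have $\nabla\Phi=P_K$.
- On the part of $U_j$ where $l'\circ\pi_j\le0$, $\nabla\Phi$ is affine with linear part $\mathrm{Id}-J_jJ_j^*$.
- On the rest of $U_j$, it is affine with linear part $\mathrm{Id}-J_jJ_j^*+\langle J_jw'\mid\cdot\rangle J_jw'$.

Both linear parts are orthogonal projectors. In each case, $2\nabla\Phi-\mathrm{Id}$ therefore agrees with a nonexpansive operator.

Any segment in $U$ splits into finitely many pieces, on the interior of each of which a single case holds, with a single $j$. Continuity and the triangle inequality show that $2\nabla\Phi-\mathrm{Id}$ is nonexpansive on $U$. Thus $\nabla\Phi$ is 1-cocoercive, and in particular monotone, on $U$. Being continuous on $\overline U$, $\Phi$ is convex and lower semicontinuous on $\ell^2$. Since $\Phi(0)=0$ and $\nabla\Phi(0)=0$, we have $\Phi\ge0$. This proves i).

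*Step 5: The trajectory.* By (A2) and Step 2, $\nabla\Phi(x_{4j+k})=L_jg_k$ for $k=1,2,3$. Since $l'(y_0)=\varepsilon'>0$, (A5) places $x_{4j}$ in $U_j$. Then (A6), (A7), and (12) give
$$\nabla\Phi(x_{4j})=L_j(g_0-\varepsilon w+\varepsilon'w')=L_j\Big(g_0+\frac{y_0-u}{\gamma_0}\Big).$$
We have $\gamma_{4j+k}=\gamma_k$ for $k\le2$. By (9), three gradient steps lead from $x_{4j}$ successively to $x_{4j+1}$, $x_{4j+2}$, and $x_{4j+3}$. The fourth leads to
$$(1-\gamma_{4j+3})L_jy_3=m_jL_jv=L_{j+1}y_0=x_{4j+4}.$$
All these points lie in $S$, so (16) is the sequence (1).

Since $0\in K$, we have $f(x)=\langle x\mid P_Kx\rangle-\|P_Kx\|^2/2\ge\|P_Kx\|^2/2$. For $n=4j+k$, (A2) and (A6) give $\|P_Kx_n\|\ge cA_j$, while the series in (17) is $O(\varepsilon^2)A_j^2$. Hence $\Phi(x_n)\ge cA_j^2$. Also, $\|x_n\|\ge cA_j$. Now fix $\varepsilon$. By (14), ii) holds with $\omega_0=1-\varepsilon^3$, $Q=(1+\varepsilon^2/20)^{1/4}$, and some $c_0>0$.

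For iii), restrict $\Phi$ to the span of $e_0,\ldots,e_{3\lfloor N/4\rfloor+3}$, and take the convex hull of $0,x_0,\ldots,x_N$ as the hard set. Restriction preserves cocoercivity, and the gradients at these points lie in this subspace. □

The remaining proofs use $\beta=1$ and the following facts about a single step. Let $y\in S$, $h>0$, $y^+=P_S(y-h\nabla\Phi(y))$, and $\chi=(y-y^+)/h$. Since $\chi-\nabla\Phi(y)\in N_S(y^+)$, convexity gives
$$(\forall z\in S)\quad\Phi(z)\ge\Phi(y)-h\langle\nabla\Phi(y)\mid\chi\rangle+\langle\chi\mid z-y^+\rangle.\tag{A8}$$
If $\xi\in\nabla\Phi(y)+N_S(y)$, then $\langle\nabla\Phi(y)\mid\chi\rangle\le\langle\xi\mid\chi\rangle$. With $\kappa=\langle\xi-\chi\mid\chi\rangle$, we obtain
$$(\forall z\in S)\quad\Phi(z)\ge\Phi(y)+\langle\chi\mid z-y\rangle-h\kappa.\tag{A9}$$
Taking $z=y$ in (A9), and expanding $\|\xi-\chi\|^2\ge0$, we find
$$\kappa\ge0,\qquad\|\chi\|^2+2\kappa\le\|\xi\|^2.\tag{A10}$$

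*Proof of Proposition 3:* Put $\mu=\theta\sigma$ and $h=\mu T$. Let the first copy of $\mathbf s$ lead from $x$ to $y$, with vector $\xi$ in (6). Let the second lead from $y^+$ to $y'$, with vector $\xi'$. Set $E=\Phi(y)-\Phi(y')$. By (A9) and (A10),
$$2h\big(\Phi(y)-\Phi(z)\big)+\|y^+-z\|^2\le\|y-z\|^2+h^2\|\xi\|^2 .$$
Adding the two instances of (6) gives
$$2(2T+h)\big(\Phi(y')-\Phi(z)\big)+W+\|y'-z\|^2\le\|x-z\|^2,$$
where $W=2(T+h)E+(\theta T^2-h^2)\|\xi\|^2+\theta T^2\|\xi'\|^2$.

Next, write (6) for the second copy at $z=y$ and at $z=y'$, and average the two inequalities. Using (A9) at $z=y'$ and then (A10), we get
$$\theta T^2\|\xi'\|^2\le TE+h^2\|\chi\|^2-h\langle\chi\mid y-y'\rangle\le(T-h)E+h^2\|\xi\|^2 .$$
Eliminating $E$ and putting $M(\mu)=(3+\mu)/(1-\mu)$ yields
$$W\ge\theta M(\mu)T^2\|\xi'\|^2+\big(\theta-\mu^2M(\mu)\big)T^2\|\xi\|^2 .$$
On $]0,\sigma]$, the function $M$ increases and $M(t)/t$ decreases. Since $M(\sigma)=\rho^2$, we have $\theta\rho^2\le M(\mu)\le\rho^2$. Thus $\mu^2M(\mu)\le\theta^2\le\theta$. As $\rho=2+\sigma\ge2+\mu$, we conclude that $W\ge\theta^2(2T+h)^2\|\xi'\|^2$. □

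*Proof of Proposition 4:* Consider one step of size $h\le1/2$. Put $\Delta=\nabla\Phi(y)-\nabla\Phi(y^+)$ and $\xi^+=\chi-\Delta$, so that $\xi^+\in\nabla\Phi(y^+)+N_S(y^+)$. Cocoercivity gives
$$D(y,y^+)+D(y^+,y)=h\langle\chi\mid\Delta\rangle\ge\|\Delta\|^2.\tag{A11}$$
Multiplying (A8) by $2h$ and using the equality in (A11), we find
$$2h\big(\Phi(y^+)-\Phi(z)\big)+h^2\|\xi^+\|^2+\|y^+-z\|^2\le\|y-z\|^2+h^2\|\Delta\|^2-2hD(y,y^+).$$
Apply (4) with $\tau=e^{-1/h}$, for which $\Lambda(\tau)\ge h/2$. Since $2h\le1$, this gives
$$2h\big(\Phi(y^+)-\Phi(z)\big)+h^2\|\xi^+\|^2+\|y^+-z\|^2\le\|y-z\|^2+e^{-1/h}D(y^+,y).\tag{A12}$$
We have $\|\Delta\|\le h\|\chi\|\le\|\chi\|/2$, and so $D(y^+,y)\le h^2\|\chi\|^2/2\le2h^2\|\xi^+\|^2$. Hence the one-element list $(h)$ has type $(h,1-2e^{-1/h})$.

Now suppose that $y$ and $\xi$ are produced by a list of type $(T,\theta)$ with $T\ge e^{-1/h}$. By (A11), $h\langle\xi^+\mid\Delta\rangle\ge D(y^+,y)/2\ge0$. Together with (A10), this gives $\|\xi^+\|\le\|\chi\|\le\|\xi\|$. It also gives
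$$\Phi(y)-\Phi(y^+)\ge h\langle\xi^+\mid\chi\rangle\ge h\|\xi^+\|^2+D(y^+,y)/2.\tag{A13}$$
Add (6), (A12), and $2T$ times (A13). The term $TD(y^+,y)$ absorbs the last term of (A12). The resulting coefficient of $\|\xi^+\|^2$ is at least $\theta T^2+2Th+h^2\ge\theta(T+h)^2$. Appending $h$ thus gives a list of type $(T+h,\theta)$. By (7), we may start with $s_{m-1}$ and append $s_{m-2},\ldots,s_0$ in turn. □

*Proof of Proposition 5:* Let $m=\lambda(n)$. By induction, $s_i\le1/(4i)$ for $i\ge1$, so $m\le n$. Let $k\ge0$ be the largest integer such that $2^k(m+1)\le n+1$.

The list of Proposition 4 has type $(T_0,\theta_0)$ with $T_0\ge1/2$ and $\theta_0\ge1-1/(2n)$. Applying Proposition 3 to it $k$ times produces a list of length $2^k(m+1)-1\le n$. Since $2+\theta\sigma\ge\theta\rho$, its first parameter satisfies
$$T\ge\tfrac12\rho^k\theta_0^{\,2^k-1}\ge\frac{\rho^k}4\ge\frac1{4\rho}\left(\frac{n+1}{m+1}\right)^p .$$
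Complete it to length $n$ with steps of size $1/2$, which do not increase $\Phi$ by (A13). Taking $z=P_Gx_0$ in (6) gives $\Phi(x_n)-\alpha^\star\le d(x_0,G)^2/(2T)$. Since $2\rho<5$, this proves (8) for $\beta=1$. Dividing all stepsizes by $\beta$ gives the general case. □
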